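# Quantum Bandits with a Small Hidden State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

When the randomness behind the rewards of a bandit is hidden and redrawn for every query, superposed queries do not help to find the best of $N$ independent arms. We ask whether this remains true when the hidden randomness takes only $M$ values, so that the arms are correlated. For every fixed family of reward functions, with a known arm of each suboptimal kind, the query complexity is $N^{1/2}$, $N^{2/3}$ or $N$ up to logarithms. Two linear span conditions decide between the cases. For random reward tables with best mean $p$ and other means $q$, we determine the exponent for every $M$. A polynomial speedup exists below the threshold $M=\log_2N/h(p)$, where $h$ is the binary entropy. The case $q=1/2$ is exceptional: the threshold is halved and the best exponent is $2/3$. Finally, the full gap-dependent classical lower bound holds as soon as $M\gtrsim\Delta^{-2}+\log N$.

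## 1 Introduction

Quantum search is sensitive to randomness in the oracle. Regev and Schiff [1] showed that Grover's speedup disappears if every call fails with constant probability, and Rosmanis [2] proved a similar result for depolarizing noise. General methods for protecting algorithms against such faults exist [3], but their overhead exceeds a quadratic gain.

In a multi-armed bandit, randomness is part of the problem. With coherent control of this randomness, the best arm can be identified quadratically faster than classically [4]. Buchholz, Kübler and Schölkopf [5] studied the opposite situation, where each call uses a fresh hidden state. They proved that the classical query complexity is then optimal. Their theorem assumes that different arms have independent rewards, and they remark that this assumption might matter for superposed queries.

Independence requires a large hidden system. In the examples that motivate [5], the arms are hypotheses evaluated on a data set, or observables of a physical system. There may well be many more arms than hidden states. We therefore ask: *how large must the hidden system be to prevent a quantum speedup?*

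We show that for random rewards the threshold is logarithmic in $N$, and we find its constant. Below the threshold, suboptimal arms can be used to correct the noise that the oracle inflicts on the best arm. This differs from the speedup in [5] for an oracle that announces its own failures, since our oracle returns only the reward.

Two other lines of work are close to ours. In metrology, span conditions decide whether error correction restores the Heisenberg limit [6, 7]. Our first theorem is an analogue for search, with an additional intermediate case. Tang and Wright [8] proved dimension-dependent lower bounds for amplitude amplification without inverses. The absence of an inverse also drives our lower bounds.

Section 2 states the results and Section 3 explains the main ingredients. The longer proofs are in the appendices.

## 2 Setting and Main Results

### 2.1 One-time oracles with correlated rewards

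A *reward table* assigns a bit $r_i(\omega)$ to every arm $i\in[N]$ and hidden state $\omega\in[M]$. Arm $i$ has mean $p_i=M^{-1}\sum_\omega r_i(\omega)$. As in the third setting of [5], a call applies the channel

$$
\mathcal E(\rho)=\frac1M\sum_\omega O_\omega\rho O_\omega^\dagger,\qquad O_\omega|i,c\rangle=|i,c\oplus r_i(\omega)\rangle .
$$

Arbitrary quantum operations are allowed between calls. We count the calls needed to output the best arm with probability at least $2/3$. Classically, $O(N/\Delta^2)$ calls suffice when the gap is $\Delta$ [9].

The *type* of arm $i$ is the unit vector

$$
v_i=M^{-1/2}\big((-1)^{r_i(\omega)}\big)_{\omega}\in\mathbb R^M .
$$

Let $v_0$ be the type of the zero reward, and let $S_k$ be the set of types with mean $k/M$. The channel $\mathcal E$ is obtained by applying the isometry

$$
|i,-\rangle\mapsto|i,-\rangle\otimes v_i,\qquad |i,+\rangle\mapsto|i,+\rangle\otimes v_0 \tag{1}
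$$

and discarding the new factor, which we call the *environment*. We abbreviate $|i\rangle=|i,-\rangle$ and $|0\rangle=|1,+\rangle$, and put $P_i=|i\rangle\langle i|$.

The channel depends only on the Gram matrix of $v_0,\dots,v_N$. For independent nonconstant rewards this matrix has full rank, which forces $M>N$.

### 2.2 Models and Main Results

#### 2.2.1 Fixed correlations

Fix $M$, a nonempty set $V$ of types, and a type $w$ whose mean exceeds all means in $V$. One arm has type $w$, and the others have arbitrary types in $V$. For each $v\in V$ the algorithm is told one arm of type $v$, called a *reference arm*. Define

$$
\mathcal L(V)=\operatorname{span}\big(V\cup\{v_0\}\big),\qquad
\mathcal Q(V)=\operatorname{span}\{vv^{\mathsf T}:v\in V\cup\{v_0\}\}.
$$

Note that $ww^{\mathsf T}\in\mathcal Q(V)$ implies $w\in\mathcal L(V)$.

**Theorem 1.** *As $N\to\infty$, the worst-case query complexity is*

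1. *$\tilde\Theta(N^{1/2})$ if $ww^{\mathsf T}\in\mathcal Q(V)$;*
2. *$\tilde\Theta(N^{2/3})$ if $ww^{\mathsf T}\notin\mathcal Q(V)$ and $w\in\mathcal L(V)$;*
3. *$\Theta(N)$ if $w\notin\mathcal L(V)$.*

*The constants depend on $V$ and $w$. Logarithmic factors occur only in the upper bounds.*

#### 2.2.2 Random reward tables

We now drop the reference arms and draw the table at random with prescribed means. Such tables are the hard instances used in [5] for the fully coherent oracle.

A uniformly chosen arm receives a uniform type in $S_k$. All other arms receive independent uniform types in $S_\ell$. The table is drawn once, and the algorithm knows only $N,M,k,\ell$. Let $T^*$ be the query complexity, with the success probability averaged over the table.

**Theorem 2.** *Let $2\le\ell<k<M$, and put $p=k/M$, $\Delta=(k-\ell)/M$ and $B=\binom Mk$. Let $\gamma=1/2$ if $\ell\ne M/2$, and $\gamma=2/3$ if $\ell=M/2$. There are absolute constants $c,C>0$ such that for $N\ge C$*

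$$
c\min\big\{p(1-p)N,\ M^{-2}(NB)^\gamma\big\}\le T^*\le C\min\big\{N\Delta^{-2},\ (M\log N)^C(NB)^\gamma\big\}.
$$

Since $2^{Mh(p)}/(M+1)\le B\le2^{Mh(p)}$, this determines the exponent.

**Corollary 1.** *Fix the means $p=k/M$ and $q=\ell/M$. If $N\to\infty$ and $M/\log_2N\to\beta\in[0,\infty]$, then*

$$
T^*=N^{\min\{1,\ \gamma(1+\beta h(p))\}+o(1)} .
$$

#### 2.2.3 Small gaps

Our last result recovers the dependence on the gaps. Let $p_0>p_1>p_2\ge\dots\ge p_N$ be multiples of $1/M$ in $[\eta,1-\eta]$, and put $\Delta_i=p_0-p_i$. Following [5], let $\mathbf p^0=(p_1,\dots,p_N)$, and obtain $\mathbf p^i$ by raising the $i$th mean to $p_0$.

**Theorem 3.** *For every $\eta>0$ there are $c,C>0$ with the following property. Let $M\ge C(\Delta_2^{-2}+\log N)$. Suppose that, for each $0\le i\le N$, an algorithm succeeds with probability at least $2/3$ on a uniformly random table with means $\mathbf p^i$. Then it makes at least $c\sum_{i\ge2}\Delta_i^{-2}$ calls.*

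Thus the lower bound of [5] already holds for hidden systems far too small to support independent arms.

### 2.3 Comparison of settings

All three cases of Theorem 1 occur for $M=3$ with the same means. Let the best arm have reward string $110$.

| Reward strings of the other arms | Classical | Quantum |
|---|---|---|
| $100$ | $\Theta(N)$ | $\Theta(N)$ |
| $100,\ 010$ | $\Theta(N)$ | $\tilde\Theta(N^{2/3})$ |
| $100,\ 010,\ 001$ | $\Theta(N)$ | $\tilde\Theta(N^{1/2})$ |

A classical player, who pulls one arm per round, sees the same bandit in every row. A quantum player benefits from a greater variety of suboptimal arms.

Random tables supply this variety, but the best type is then one of $B$ unknown candidates. Theorem 2 says that one must either search all $NB$ pairs of an arm and a candidate, or search classically. The exception $q=1/2$ arises because all suboptimal types are then orthogonal to $v_0$.

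## 3 Proof techniques and overview

### 3.1 Overlaps and stopping rules

For the lower bounds we purify the algorithm and keep all environments. We also allow an observer to measure each new environment and record the outcome coherently. A *stopping rule* is a function of these records. Once it fires, all later calls are replaced by the map that appends $v_0$. Let $G_t$ project onto the records for which the rule has not fired before call $t$. Without a rule, $G_t=\mathrm{Id}$.

Fix the types of all arms except $i$. When arm $i$ has type $x$, write $\psi_t(x)$ for the joint state before call $t$ and $\psi(x)$ for the final state. Set

$$
\mathbf u_i(x)=\bigoplus_{t=1}^TP_iG_t\psi_t(x).
$$

On any fixed table, $\sum_i\|\mathbf u_i\|^2\le T$. The following is the identity behind the adversary method, in the form used by Belovs and Yolcu [10].

**Lemma 1.** *For all types $x,y$,*

$$
1-\langle\psi(x),\psi(y)\rangle=(1-\langle x,y\rangle)\,\langle\mathbf u_i(x),\mathbf u_i(y)\rangle. \tag{2}
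$$

*Proof.* By (1), the isometries $\mathcal O_x,\mathcal O_y$ applied in call $t$ satisfy $\mathcal O_x^\dagger\mathcal O_y=\mathrm{Id}-(1-\langle x,y\rangle)P_iG_t$. All other steps preserve the overlap. Now sum over $t$. ∎

We use (2) in both directions. Success forces $\mathbf u_i(w)$ to overlap with the vector belonging to a suboptimal type. On the other hand, the overlap of $\mathbf u_i(w)$ and $\mathbf u_i(w')$ is bounded independently of $T$ when $w\ne w'$. Hence different candidates can share little work. Stopping rules then bound the lengths of these vectors.

**Proposition 1.** *Let $V,W$ be disjoint sets of types. Fix a table with types in $V$ and a set $I$ of $n\ge20$ arms. Give a uniform arm of $I$ a uniform type in $W$, and suppose that an algorithm finds this arm with probability at least $2/3$ using $T$ calls. Then*

$$
n\le256\,T\Big(\frac D{|W|}+2\chi\Big),\qquad \chi=\frac1{|W|^2}\sum_{w\ne w'\in W}\frac1{1-\langle w,w'\rangle},
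$$

*for each of the following choices of $D$:*

- *(a) $D=T$;*
- *(b) $D=6M^2\sqrt T/\kappa$, if every $ww^{\mathsf T}$ with $w\in W$ has Hilbert–Schmidt distance at least $\kappa>0$ from $\mathcal Q(V)$;*
- *(c) $D=\kappa^{-2}$, if every $w\in W$ has distance at least $\kappa>0$ from $\mathcal L(V)$.*

The stopping rule for (c) follows the treatment of faults in [1, 2].

### 3.2 Testing an arm without informing the environment

Suppose that we know the vectors $v_j$ for a set $J\ni0$ of reference indices. Put $\sigma=|J|^{-1}\sum_{j\in J}v_jv_j^{\mathsf T}$. For $\Lambda\ge1$ we consider two conditions on a candidate $w$:

- **(Q)** $ww^{\mathsf T}=\sum_{j\in J}c_jv_jv_j^{\mathsf T}$ with $|c_j|\le\Lambda/|J|$;
- **(L)** $ww^{\mathsf T}\preceq\Lambda\sigma$.

The first implies the second. In the next statement the vectors in (1) may be arbitrary real unit vectors.

**Proposition 2.** *Let $W$ be a known finite set of real unit vectors, let $L=N|W|$ exceed an absolute constant, and let $0<\delta\le1$. Suppose that exactly one pair $(i,w)\in([N]\setminus J)\times W$ has $v_i=w$, and that all other such pairs have $\|v_i-w\|\ge\delta$. The exceptional pair can be found with probability at least $0.9$ using*

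$$
O\big(\Lambda\delta^{-4}L^\gamma\log^3L\big)
$$

*calls, where $\gamma=1/2$ if all $w\in W$ satisfy (Q), and $\gamma=2/3$ if they all satisfy (L).*

The algorithm keeps one qubit for every pair. In each round it rotates all qubits slightly, tests the pairs whose qubits are excited, and resets those that fail. As in interaction-free measurement [11], rotations accumulate only on a qubit that is left undisturbed. The environment must therefore not learn whether the correct pair was tested.

Under (Q), queries to the references cancel the effect of this test on the environment exactly. This is an instance of the Knill–Laflamme condition [12]. Under (L), we instead place the test in a superposition of $m$ time slots. An estimate of convex-split type [13] shows that this leaves dephasing $O(1/m)$ per round. With $R$ rounds we need $m\gtrsim R$ for coherence and $m\gtrsim L/R^2$ to hold the excited pairs. The total cost is then of order $L^{2/3}$.

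*Proof of Theorem 1.* Apply Proposition 1 with $W=\{w\}$, so that $\chi=0$, and let $I$ be the set of non-reference arms. Choices (a), (b) and (c) give the three lower bounds. In cases 1 and 2, condition (Q), respectively (L), holds with constant $\Lambda$, and Proposition 2 applies. In case 3 we use the classical algorithm. ∎

**Remark.** Consider a search oracle that works with fixed probability $p\in(0,1)$ and otherwise acts as the identity. Unmarked and marked items have vectors $(\sqrt{1-p},\pm\sqrt p)$. Finding a single marked item costs $\Omega(N)$ calls [1]. If two items are marked and one of them is known, Proposition 2 finds the other in $\tilde O(\sqrt N)$ calls.

### 3.3 Calibration and symmetry

For Theorem 2 the algorithm must obtain its own references. It measures the Gram matrix of $O(M^3)$ arms. We show that this determines their types up to a relabelling of the hidden states and at most one reflection. We also show that these arms satisfy (Q) or (L) with $\Lambda$ polynomial in $M$.

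For Theorem 3 we decompose (2) under permutations of the hidden states. Belovs and Rosmanis [14] use a related decomposition for approximate counting. Here it reduces the problem to a three-term recurrence.

## 4 Discussion

Hidden randomness alone does not rule out a speedup for best arm identification. For random tables with fixed means, what matters is how many reward functions the best arm could have.

Our results concern queries only, and we have not optimized the polynomial factors in $M$. They leave open the dependence on the gap in the range $\log N\ll M\ll\Delta^{-2}$.

## A Overview of the Appendix

Appendix B contains three auxiliary lemmas. Appendices C and D prove Propositions 1 and 2, and Appendix E derives Theorem 2 from them. Appendix F proves Theorem 3 directly from Lemma 1.

## B Auxiliary Lemmas

We write $\sqrt F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$ for the fidelity. If the support of $\alpha$ lies in that of $\beta$, we put $Q(\alpha,\beta)=\operatorname{tr}(\alpha^2\beta^{-1})$. Inverses are always taken on the support. The quantity $Q$ is multiplicative under tensor products.

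**Lemma 2.** *For such states let $\bar\alpha=\frac1m\sum_{u=1}^m\beta^{\otimes(u-1)}\otimes\alpha\otimes\beta^{\otimes(m-u)}$. Then*

$$
\sqrt F(\bar\alpha,\beta^{\otimes m})\ge\Big(1+\frac{Q(\alpha,\beta)-1}m\Big)^{-1/2}.
$$

*Proof.* Expand $Q(\bar\alpha,\beta^{\otimes m})$ as an average over two positions. Equal positions contribute $Q(\alpha,\beta)$, and distinct positions contribute $1$. It thus suffices to show $\sqrt F\ge Q^{-1/2}$.

Let the two states have eigenvalues $r_a$ and $t_b$, with eigenvectors $|a\rangle$ and $|b\rangle$. The weights $r_a|\langle a|b\rangle|^2$ sum to one. The trace norm dominates the trace, so Jensen's inequality gives

$$
\sqrt F\ge\sum_{a,b}r_a|\langle a|b\rangle|^2(r_a/t_b)^{-1/2}\ge Q^{-1/2}.\qquad∎
$$

**Lemma 3.** *Let $M\ge4$ and $n=100M^3$, and let $v_1,\dots,v_n$ be independent and uniform in $S_\ell$. With probability at least $0.99$, every real quadratic form $f$ satisfies*

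$$
\max_{v\in S_\ell}|f(v)|\le2M\max_{1\le j\le n}|f(v_j)|. \tag{3}
$$

*Proof.* The matrices $vv^{\mathsf T}$, $v\in S_\ell$, span a Euclidean space of dimension $d\le M^2$. Let $\Sigma$ be their second-moment operator on this space, and put $z_v=\Sigma^{-1/2}(vv^{\mathsf T})$. Then $\mathbb E\,z_vz_v^{\mathsf T}=\mathrm{Id}$. Coordinate permutations act orthogonally, commute with $\Sigma$, and are transitive on $S_\ell$. Hence $\|z_v\|^2=d$ for every $v$.

The matrix Chernoff bound [15] states that an average of $n$ independent positive semidefinite $d\times d$ matrices, each with mean $\mathrm{Id}$ and norm at most $d$, dominates $\frac12\mathrm{Id}$ except with probability at most $de^{-n/(8d)}$. This probability is below $0.01$ here.

On $S_\ell$ we can write $f(v)=\langle y,z_v\rangle$. On the good event, $f(v)^2\le d\|y\|^2\le\frac{2d}n\sum_jf(v_j)^2$. ∎

**Lemma 4.** *Let $2\le\ell\le M-2$ and $\ell\ne M/2$. A quadratic form bounded by $1$ in absolute value on $S_\ell\cup\{v_0\}$ is bounded by $3M^3$ on all types.*

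*Proof.* In terms of $x=\sqrt Mv\in\{\pm1\}^M$, write $f=c+\sum_{a<b}y_{ab}x_ax_b$, with $y$ symmetric. Put $s=M-2\ell$, a nonzero integer.

Fix $a\ne b$ and let $z_\nu=y_{a\nu}-y_{b\nu}$ for $\nu\ne a,b$. Exchanging opposite signs at $a$ and $b$ shows that $|\sum_\nu z_\nu x_\nu|\le1$ whenever the remaining $M-2$ signs sum to $s$. Both signs occur among them, so a second exchange gives $|z_\nu-z_{\nu'}|\le1$. Averaging over the signs shows that the mean $\bar z$ satisfies $|s\bar z|\le1$. Thus $|z_\nu|\le2$, and any two coefficients $y_{ab}$ differ by at most $4$.

It follows that $|f-\phi((\sum_ax_a)^2)|\le2M^2$ for the affine function $\phi(t)=c+y_{12}(t-M)/2$. In particular, $|\phi|\le3M^2$ at $s^2$ and at $M^2$. These points are $4\ell(M-\ell)\ge4M$ apart, so $|\phi'|\le3M/2$. Therefore $|f|\le5M^2+\frac32M^3\le3M^3$. ∎

## C Proof of Proposition 1

Call the table before the replacement the *base table*, and denote its types by $v_i$. We first construct stopping rules that fire with probability at most $1/20$ on the base table and satisfy

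$$
\|\mathbf u_i(w)\|^2\le D\qquad(i\in I,\ w\in W). \tag{4}
$$

By (1), conditionally on all earlier records, the new environment is a mixture of $v_0v_0^{\mathsf T}$ and the projectors onto the arms' types. The weight of arm $i$ is the conditional expectation of $P_i$.

**Rule (a).** Never stop.

**Rule (b).** Let $Y_1,\dots,Y_d$ be an orthonormal basis of $\mathcal Q(V)^\perp$ in the real symmetric matrices. Then $d\le M^2$ and $\|Y_s\|\le1$. Measure the POVM $\{(\mathrm{Id}\pm Y_s)/(2d)\}$ and record the signed basis vector $\pm e_s\in\mathbb R^d$. On the state $vv^{\mathsf T}$ the mean outcome is

$$
g(v)=d^{-1}(\langle v,Y_sv\rangle)_{s\le d}.
$$

This vanishes on $V\cup\{v_0\}$, while $\|g(w)\|\ge\kappa/M^2$ for $w\in W$.

Stop when the sum of the outcomes first has norm at least $\sqrt{20T}$, and let $Z$ be the stopped sum. On the base table the outcomes are martingale differences, so $\mathbb E\|Z\|^2\le T$. Hence the rule fires with probability at most $1/20$. If arm $i$ has type $w$, then $\mathbb EZ=\|\mathbf u_i(w)\|^2g(w)$. Since always $\|Z\|\le\sqrt{20T}+1\le6\sqrt T$, we obtain (4).

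**Rule (c).** Measure the projector onto $\mathcal L(V)^\perp$ and stop at the first positive outcome. The rule never fires on the base table. If arm $i$ has type $w$, it fires with probability at least $\kappa^2\|\mathbf u_i(w)\|^2$. This gives (4).

**Conclusion.** Let $\Pi_i$ project onto the event that the rule fires or the output is $i$. Measuring discarded registers does not change the output distribution, and stopping affects only runs in which the rule fires.

Write $\psi$ for the final state on the base table, and $\psi_{i,w}$ for the final state after the replacement. Averaging over $i$ and $w$ gives

$$
\mathbb E\|\Pi_i\psi_{i,w}\|^2\ge\frac23,\qquad
\mathbb E\|\Pi_i\psi\|^2\le\frac1{20}+\frac1n\le\frac1{10}.
$$

Consequently $\mathbb E\|\psi-\psi_{i,w}\|^2\ge(\sqrt{2/3}-\sqrt{1/10})^2\ge1/4$.

Since $0<1-\langle v_i,w\rangle\le2$, identity (2) gives

$$
\|\psi-\psi_{i,w}\|^2\le4\operatorname{Re}\langle\mathbf u_i(v_i),\mathbf u_i(w)\rangle .
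$$

For $w\ne w'$ it also gives $|\langle\mathbf u_i(w),\mathbf u_i(w')\rangle|\le2/(1-\langle w,w'\rangle)$. Together with (4), this shows $\|\mathbb E_w\mathbf u_i(w)\|^2\le D/|W|+2\chi$. By Cauchy–Schwarz,

$$
\frac1{16}\le\mathbb E_i\operatorname{Re}\langle\mathbf u_i(v_i),\mathbb E_w\mathbf u_i(w)\rangle
\le\sqrt{\frac Tn}\sqrt{\frac D{|W|}+2\chi}.\qquad∎
$$

## D Proof of Proposition 2

Let $X=([N]\setminus J)\times W$, and let $x^*\in X$ be the correct pair. Set

$$
\lambda=\frac{\delta^2}{16\Lambda\ln L},\qquad s=\Big\lceil\frac{8\ln L}{\lambda\delta^2}\Big\rceil .
$$

Then $\lambda\Lambda\le1/2$ and $s\lambda^2\Lambda\le1$.

**Testing one pair.** For $x=(i,w)$ put $a_j=|J|^{-1}-\lambda c_j$ under (Q), and $a_j=(1-\lambda)/|J|$ under (L). Taking traces in (Q) shows $\sum_jc_j=1$. In both cases, therefore, $\sum_ja_j=1-\lambda$ and $a_j\ge1/(2|J|)$.

Query the state $\sqrt\lambda|i\rangle+\sum_j\sqrt{a_j}|j\rangle$. The result is

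$$
\varphi_x+\sqrt\lambda\,|i\rangle\otimes(v_i-w),\qquad
\varphi_x=\sqrt\lambda\,|i\rangle\otimes w+\sum_j\sqrt{a_j}\,|j\rangle\otimes v_j. \tag{5}
$$

The algorithm knows the vector $\varphi_x$. Its environment marginal is $\sigma_w=\lambda ww^{\mathsf T}+\sum_ja_jv_jv_j^{\mathsf T}$, and

$$
\sigma_w\succeq\lambda ww^{\mathsf T}+\sigma/2\succeq2\lambda ww^{\mathsf T}.
$$

Let $\Pi_x$ project onto the support of the other marginal of $\varphi_x$. If $H$ is the matrix with columns $\sqrt\lambda w$ and $\sqrt{a_j}v_j$, then $\Pi_x=H^{\mathsf T}\sigma_w^{-1}H$. Hence

$$
\langle i|\Pi_x|i\rangle=\lambda\langle w,\sigma_w^{-1}w\rangle\le\tfrac12 .
$$

By (5), measuring $\Pi_x$ always accepts $x^*$. It rejects any other pair with probability at least $\lambda\delta^2/2$.

A *test* makes $s$ such queries on separate registers and coherently computes a flag saying whether all of them accept. An incorrect pair passes with probability at most $L^{-4}$.

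We also define an empty test, labelled $\bot$, which always accepts. It queries $|J|^{-1/2}\sum_j|j\rangle$ on each of its $s$ registers. Each query produces a state $\varphi_\bot$ with environment marginal $\sigma$. We write $\Phi_x=\varphi_x^{\otimes s}$ and $\Phi_\bot=\varphi_\bot^{\otimes s}$.

**Hiding a correct test.** For $m'\ge1$ define

$$
\Psi_x=\frac1{\sqrt{m'}}\sum_{u=1}^{m'}|u\rangle\otimes\Phi_\bot^{\otimes(u-1)}\otimes\Phi_x\otimes\Phi_\bot^{\otimes(m'-u)},\qquad
\Psi_\bot=|1\rangle\otimes\Phi_\bot^{\otimes m'},
$$

where the first register holds a position. By Uhlmann's theorem there is a unitary $U_{x,m'}$, acting only on the algorithm's registers, such that $\langle\Psi_\bot,U_{x,m'}\Psi_x\rangle$ equals the fidelity of the environment marginals.

Under (Q) we have $\sigma_w=\sigma$, so this overlap is $1$. Under (L) we have $\sigma_w=(1-\lambda)\sigma+\lambda ww^{\mathsf T}$, and

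$$
Q(\sigma_w,\sigma)=1-\lambda^2+\lambda^2\langle w,\sigma^{-1}w\rangle\le1+\lambda^2\Lambda .
$$

Thus $Q(\sigma_w^{\otimes s},\sigma^{\otimes s})\le e$, and Lemma 2 gives

$$
\langle\Psi_\bot,U_{x,m'}\Psi_x\rangle\in[1-1/m',1]. \tag{6}
$$

**The algorithm.** Under (Q), take $R=\lceil L^{1/2}\rceil$ and $m=\lceil100\log_2L\rceil$. Under (L), take $R=\lceil L^{1/3}\rceil$ and $m=100R$.

Keep one qubit for each $x\in X$, initially in state $|0\rangle$. Write $|A\rangle$ for the basis state whose excited qubits form the set $A\subseteq X$. Repeat the following round $R$ times.

1. Apply to every qubit the real rotation through $\theta=\pi/(2R)$.
2. Map $|A\rangle$ to the uniform superposition of all lists of length $m$ that contain each element of $A$ once and $\bot$ elsewhere.
3. In each of the $m$ slots, run the test specified by its entry.
4. Move the rejected labels and their positions to a separate register, and let $m'$ be the number of remaining slots.
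   - If these slots are all empty, rewrite their list as $|\emptyset\rangle|1\rangle$.
   - If they contain a single label $x$, in the $u$th remaining slot, rewrite their list as $|\{x\}\rangle|u\rangle$. Then apply $U_{x,m'}$ to the position and to the test registers of these slots.
5. Discard everything except the register holding the set.

In the unspecified cases, namely $|A|>m$ or several accepted labels, raise a failure flag. After the last round, measure the set. The number of calls is $Rms$, which satisfies the claimed bound.

**Analysis of one round.** Suppose that all qubits except $x^*$ start in $|0\rangle$. After step 1, the size of $A'=A\setminus\{x^*\}$ is binomial with mean at most $L\theta^2\le m/12$. By the Chernoff bound it exceeds $m/2$ with probability at most $2^{-m/2}\le L^{-4}$. Conditioning on $|A'|\le m/2$ changes the state by $O(L^{-2})$ in norm.

For the analysis, replace each flag in step 3 by its correct value. Different lists are orthogonal, so this changes the state by at most $2\sqrt m\,L^{-2}$. The rejected labels are now exactly those in $A'$.

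The placements of $A'$ occur with the same uniform amplitudes whether or not $x^*\in A$. The states of their tests, including the environments, are also the same in both cases. Given a placement, the remaining slots end in

$$
|\emptyset\rangle\otimes\Psi_\bot\quad\text{if }x^*\notin A,\qquad
|\{x^*\}\rangle\otimes U_{x^*,m'}\Psi_{x^*}\quad\text{if }x^*\in A,
$$

where $m'=m-|A'|\ge m/2$. Different sets $A'$ and different placements leave orthogonal records in the discarded registers.

Consequently the round resets all incorrect qubits. It rotates the qubit $x^*$ through $\theta$, and then multiplies its off-diagonal entries by a real number. This number is $1$ under (Q). Under (L), it lies in $[1-2/m,1]$ by (6), which amounts to a phase flip with probability at most $1/m$.

**Conclusion.** Without phase flips, the $R$ rotations take the qubit $x^*$ to $|1\rangle$. Under (L), some phase flip occurs with probability at most $R/m=1/100$. The two approximations contribute a total trace distance of $O(R\sqrt m\,L^{-2})=o(1)$. The success probability is therefore at least $0.9$ for large $L$. ∎

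## E Proof of Theorem 2

**Lower bound.** The random instance can be generated by drawing a base table from $S_\ell^N$ and then replacing one arm. Fix a base table for which the conditional success probability is at least $2/3$. We apply Proposition 1 with $V=S_\ell$, $W=S_k$ and $n=N$.

For independent uniform $w,w'\in S_k$, let $j$ count the hidden states rewarded by $w$ but not by $w'$. Then $1-\langle w,w'\rangle=4j/M$, and the value $j$ has probability $\binom kj\binom{M-k}j/B$. Vandermonde's identity gives

$$
\mathbb E\frac1{j+1}=\frac{M+1}{(k+1)(M-k+1)} .
$$

Using $1/j\le2/(j+1)$ for $j\ge1$, we find $2\chi\le1/(p(1-p))$. Hence

$$
T\ge p(1-p)N/512\quad\text{or}\quad TD\ge NB/512 .
$$

The choice $D=T$ proves the claim for $\ell\ne M/2$.

Now let $\ell=M/2$, so that $S_\ell\perp v_0$. Write $w\in S_k$ as $\mu v_0+\sqrt{1-\mu^2}\,u$, with a unit vector $u\perp v_0$. Here $2/M\le|\mu|\le1-2/M$. The matrix $Y=(v_0u^{\mathsf T}+uv_0^{\mathsf T})/\sqrt2$ has unit Hilbert–Schmidt norm and is orthogonal to $\mathcal Q(S_\ell)$. Moreover,

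$$
|\langle w,Yw\rangle|=\sqrt2\,|\mu|\sqrt{1-\mu^2}\ge1/M .
$$

We may therefore take $D=6M^3\sqrt T$, which proves the claim in this case.

**Upper bound: calibration.** The term $N\Delta^{-2}$ is the classical bound. Let $n=100M^3$. If $N\le100n$, the classical bound is polynomial in $M$ and we are done.

Otherwise put $J=\{0,\dots,n\}$. With probability at least $0.98$, the best arm is outside $J$ and (3) holds.

Querying $(|j\rangle+|j'\rangle)/\sqrt2$ and measuring the relative sign gives a $\pm1$ variable with mean $\langle v_j,v_{j'}\rangle$. These means are multiples of $1/M$. By Hoeffding's inequality, $O(n^2M^2\log M)$ calls determine the whole Gram matrix exactly with probability $0.99$. We condition on all these events.

The algorithm chooses any $\tilde v_1,\dots,\tilde v_n\in S_\ell$ with this Gram matrix. There is an orthogonal map $g$ with $gv_0=v_0$ and $gv_j=\tilde v_j$. Applying $g$ to all types leaves the channel unchanged. We may thus regard $gv_i$ as the vector of arm $i$, and the references are then known.

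**Upper bound: the candidates.** For each $\omega$, the quadratic form $(gv)_\omega^2-\|v\|^2/M$ vanishes at every $v_j$. By (3) it vanishes on $S_\ell$. Since $g$ fixes $v_0$, it follows that $gS_\ell=S_\ell$.

Hence $g$ preserves the shortest nonzero differences of elements of $S_\ell$. These are the vectors $2M^{-1/2}(e_a-e_b)$ with $a\ne b$, which form the root system $A_{M-1}$ in $v_0^\perp$. Its automorphisms are the coordinate permutations and their negatives [16]. So $g$ is a permutation, possibly followed by $\tau=2v_0v_0^{\mathsf T}-\mathrm{Id}$.

For $v\in S_\ell$, the entries of $\sqrt M\tau v$ take both values $2\langle v_0,v\rangle\pm1$. Thus $\tau$ can occur only when $\ell=M/2$.

*Case $\ell\ne M/2$.* Take $W=S_k$, which $g$ preserves. By (3) and Lemma 4, every quadratic form satisfies $|f(w)|\le6M^4\max_{j\in J}|f(gv_j)|$ for $w\in W$. By convex separation,

$$
ww^{\mathsf T}=\sum_{j\in J}c_j(gv_j)(gv_j)^{\mathsf T}\quad\text{with}\quad\sum_j|c_j|\le6M^4 .
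$$

So (Q) holds with $\Lambda=6M^4|J|$.

*Case $\ell=M/2$.* Take $W=S_k\cup\tau S_k$. For any $y\in\mathbb R^M$, inequality (3) gives

$$
\|y\|^2=\langle y,v_0\rangle^2+(M-1)\,\mathbb E_{v\in S_\ell}\langle y,v\rangle^2\le2M^2\sum_{j\in J}\langle y,v_j\rangle^2 .
$$

The resulting bound is invariant under $g$. So every unit vector satisfies (L) with $\Lambda=2M^2|J|$.

In both cases $|W|\le2B$, and the best arm is the only arm whose vector lies in $W$. All vectors involved have coordinates in $M^{-3/2}\mathbb Z$, so we may take $\delta=M^{-3/2}$. Proposition 2 now gives the bound, with total success probability above $2/3$. ∎

## F Proof of Theorem 3

Constants in this appendix may depend on $\eta$. We may assume $T\le\sum_{i\ge2}\Delta_i^{-2}\le NM$.

Fix $i\ge2$ and put $\ell=Mp_i$, $k=Mp_0$ and $\Delta=\Delta_i$. For now, also fix the types of all other arms. We use Lemma 1 without a stopping rule and write $\mathbf u=\mathbf u_i$.

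**Decomposition into levels.** We use the following standard facts [17]. Under coordinate permutations, $L^2(S_k)$ with the uniform probability measure splits into inequivalent irreducible levels $d=0,\dots,\min(k,M-k)$. Level $d$ has dimension $m_d=\binom Md-\binom M{d-1}$, and its isomorphism class does not depend on $k$. The levels up to $d$ together consist of the polynomials of degree at most $d$.

Let $K_d(x,y)$, for $x\in S_\ell$ and $y\in S_k$, be the kernel of the real equivariant partial isometry between the two copies of level $d$. It depends only on the number $j$ of hidden states rewarded by $x$ but not by $y$.

These kernels are orthogonal and have squared norms $m_d$. Every polynomial of degree $d$ in $j$ is a combination of $K_0,\dots,K_d$. Hence $K_d/\sqrt{m_d}$ is the $d$th orthonormal polynomial for the hypergeometric law of $j$, a Hahn polynomial. We choose it positive at $j=0$. When both slices are $S_k$, the kernel $K_d$ is that of the projector onto level $d$.

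Define

$$
a_d=\frac{4(M+1-d)(M-k-d)(\ell-d)}{M(M+1-2d)(M-2d)},\qquad
b_d=\frac{4d(M+1-\ell-d)(k+1-d)}{M(M+2-2d)(M+1-2d)} .
$$

The Hahn recurrence [18], with parameters $(-M+k-1,\,-k-1,\,\ell)$, says that the orthonormal polynomials $\phi_d$ satisfy

$$
\tfrac{4j}M\phi_d=(a_d+b_d)\phi_d-\sqrt{a_db_{d+1}}\,\phi_{d+1}-\sqrt{a_{d-1}b_d}\,\phi_{d-1}.
$$

Let primes denote the exchange of $k$ and $\ell$. Direct calculation gives

$$
a'_d+b'_d-a_d-b_d=4\Delta,\qquad \frac{m_{d+1}}{m_d}=\frac{a_d}{b'_{d+1}}=\frac{a'_d}{b_{d+1}} .
$$

Also $1-\langle x,y\rangle=4j/M+2\Delta$. For the weights $\theta_d$ used below, we obtain $(1-\langle x,y\rangle)\sum_d\theta_dK_d=\sum_d\zeta_dK_d$, where

$$
\zeta_d=\frac{\theta_d}2\Big[(\sqrt{a_d}-\sqrt{a'_d})^2+(\sqrt{b_d}-\sqrt{b'_d})^2\Big]
+(\theta_d-\theta_{d+1})\sqrt{a_da'_d}-(\theta_{d-1}-\theta_d)\sqrt{b_db'_d}. \tag{7}
$$

The last term is absent for $d=0$.

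For a vector-valued function $f$, write $[f]_d=\mathbb E_{x,y}K_d(x,y)\langle f(x),f(y)\rangle$, and let $f_d$ be its component in level $d$. Then $|[f]_d|\le\|f_d\|_{S_\ell}\|f_d\|_{S_k}$. Multiplying (2) by $\sum_d\theta_dK_d$ and averaging yields

$$
\theta_0-\sum_d\theta_d[\psi]_d=\sum_d\zeta_d[\mathbf u]_d. \tag{8}
$$

Let $d_0=\lceil\Delta^{-2}\rceil$ and $d_1=\lfloor\varepsilon M\rfloor$, with $\varepsilon=\varepsilon(\eta)$ small. For $d\le d_1$ the formulas show that $a_d=\Theta(1)$, that $b_d\le a_d/4$, and that $a'_d,b'_d$ differ from $a_d,b_d$ by factors $1+O(\Delta)$. The first two estimates also hold when both slices are $S_k$. If the constant $C$ in the theorem is large enough, then $2^{d_0-d_1}NM\le1$.

**Low levels carry little query weight.** First apply (8) with both slices equal to $S_k$. Set $\theta_d=0$ for $d\ge d_1$, and

$$
\theta_d-\theta_{d+1}=\min\{1,2^{d_0-d}\}\qquad(d<d_1).
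$$

Here $[f]_d=\|f_d\|^2$, so the left side of (8) is at most $\theta_0\le d_0+2$.

By (7), we have $\zeta_d=\Omega(1)$ for $d\le d_0$, and $\zeta_d\ge0$ for $d_0<d<d_1$. The only other nonzero coefficient satisfies $|\zeta_{d_1}|=O(2^{d_0-d_1})$. Since $\|\mathbf u\|^2\le T\le NM$, we conclude that

$$
\sum_{d\le d_0}\|\mathbf u_d\|_{S_k}^2=O(\Delta^{-2}). \tag{9}
$$

**Comparing the two means.** Now apply (8) to $S_\ell$ and $S_k$, with $\theta_d=\max\{0,1-d/d_0\}$. By (7), $\zeta_d=O(\Delta^2)$ for $d\le d_0$, and $\zeta_d=0$ otherwise. Cauchy–Schwarz and (9) give

$$
\Big|1-\sum_d\theta_d[\psi]_d\Big|=O\big(\Delta\|\mathbf u\|_{S_\ell}\big). \tag{10}
$$

**Conclusion.** Average (10) over the types of the other arms. The kernel $\sum_d\theta_dK_d$ defines a contraction that acts only on the type of arm $i$. It therefore commutes with the projector onto output $i$.

This output has probability $\pi_0\le1/3$ under $\mathbf p^0$, and $\pi_1\ge2/3$ under $\mathbf p^i$. Splitting the inner product along the projector gives

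$$
\Big|\mathbb E\sum_d\theta_d[\psi]_d\Big|\le\sqrt{\pi_0\pi_1}+\sqrt{(1-\pi_0)(1-\pi_1)}\le\frac{2\sqrt2}3 .
$$

Together with (10), this shows $\mathbb E\|\mathbf u_i\|^2=\Omega(\Delta_i^{-2})$, where the expectation is over a random table with means $\mathbf p^0$. Summing over $i\ge2$ and using $\sum_i\|\mathbf u_i\|^2\le T$ completes the proof. ∎
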